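# A Sharp Low-Noise Bound on the Angular Distortion Needed to End Indecision Among Three Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

An animal steering among several targets can pass from one compromise to another without committing to any. Gorbonos, Gov and Couzin observed numerically that the resulting tree of mean-field trajectories in their spin model can look space filling, and that distorting perceived angles with an exponent $\nu<1$ suppresses it. We determine how much distortion is needed, for three targets and motion inside their triangle. The answer is an explicit exponent $\nu_c(T)$, which depends only on the noise level $T$ and is fixed by the $120^\circ$ angles at the Fermat point.

For $T\le0.2$ and $\nu<\nu_c$, the undecided part of the tree is a single path of finite length. For any triangle with angles below $120^\circ$ and sufficiently low $T$, this fails once $\nu$ exceeds $\nu_c$ by an amount exponentially small in $T^{-1/2}$. Every point of an explicit region then starts exponentially many undecided trajectories, including one of infinite length, and they fill the region to a similarly small resolution. The mechanism is a two-to-one circle map. It is exact at $T=0$, where the tree is dense in the triangle for every $\nu$.

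Since $\nu_c\to0$ as $T\to0$, no fixed distortion works at all noise levels. For the authors' own target configuration at $T=0.2$, $\nu=0.70$ suffices and $\nu=0.73$ does not. The value $\nu=1/2$ fitted to experiments fails there at $T=0.08$.

## Introduction

Flies, locusts and fish that approach several equally attractive objects first head between them and then turn abruptly [1]. A spin model reproduces this behavior [1,2]. One group of spins represents each target, the active groups set the velocity, and the motion changes the angles through which the groups interact.

Gorbonos, Gov and Couzin [3] studied the slow-motion limit, in which the possible paths form a tree of mean-field (MF) trajectories. For three targets they computed this tree to depth twelve and found that its nodes lie near three "bifurcation curves". They proposed that the tree is space filling when these curves all intersect. In their example, a non-Euclidean distortion of angles shrinks the filled region and leaves only three bifurcations for $\nu\lesssim0.55$. They asked what controls the complexity of the tree, and whether the fitted value $\nu\approx0.5$ is special.

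Later work treats targets of finite size [4], harmonic decompositions of the decision landscape [5], and two-option bifurcations in a related controller [6]. To our knowledge, neither space filling nor a threshold for its disappearance has been proved.

Here we prove a lower bound on the distortion needed to prevent endless indecision, together with an upper bound that matches it at low noise. The idea is elementary. Inside the triangle, the three angles between the targets sum to $360^\circ$. A failing compromise can be replaced by both of the others only if all three angles are at most the critical angle. That angle must therefore be at least $120^\circ$. Above this value, a conservation law makes the two families of outgoing trajectories fit together without gaps or overlaps when the third spin group is neglected. We then bound the effect of that group. Proofs are given in the appendix.

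## The spin model

Three targets span an open triangle $\Delta$ with angles $\alpha_1,\alpha_2,\alpha_3$. Seen from $x$, target $i$ has distance $d_i$ and unit direction $p_i$. The angle between $p_i$ and $p_j$ is $\theta_{ij}$. For $0<\nu\le1$, groups $i$ and $j$ inhibit each other with strength
$$a_{ij}=a(\theta_{ij}),\qquad a(\theta)=-\cos\!\big(\pi(\theta/\pi)^\nu\big).$$
The function $a$ is increasing, and $a(\theta)\ge-\cos\theta$.

Set the speed constant of [3] to one, and put $\beta=2/T$ and $\sigma(z)=1/(1+e^{-z})$. If $m_i$ is the active fraction of group $i$, the MF equations of [3], with time rescaled, are
$$m_i=\sigma(z_i),\qquad z_i=\beta\Big(m_i-\sum_{j\ne i}a_{ij}m_j\Big),\qquad \dot x=\sum_i m_ip_i. \tag{1}$$

Let $J_{ii}=1$ and $J_{ij}=-a_{ij}$, and let $W$ be diagonal with entries $W_i=\beta\sigma'(z_i)$. A state is *stable* when
$$M=W^{-1}-J$$
is positive definite. This is the linear stability test in the appendix of [3]. A state is *semistable* when $M$ is positive semidefinite, and *marginal* when it is semistable but not stable.

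At positive temperature we always assume $T\le0.2$, that is, $\beta\ge10$. Semistability gives $W_i\le1$. Each group is therefore either *off*, with $m_i\le1.13/\beta$, or *on*, with $1-m_i\le1.13/\beta$.

The groups cannot all be off, since the most active one would have $z_i\ge-1.13$. In $\Delta$ they cannot all be on, since $z_i\le\beta\,p_i\cdot\dot x$ and a positive combination of the $p_i$ vanishes. Every semistable state in $\Delta$ is thus a *decision*, with one group on, or a *compromise* $ij$, with groups $i$ and $j$ on.

## Mean field trajectories and bifurcation points

A *branch* follows a continuous family of stable states for as long as possible. If it ends away from the targets, its endpoint is a *bifurcation point*. By the implicit function theorem, every limit state there is marginal. Each stable state at that point starts a new branch.

A branch cannot leave $\Delta$ except at a target. Indeed, each barycentric coordinate has logarithmic derivative at least $-\sum_j m_j/d_j$.

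The *undecided tree* starts from a stable compromise and retains only compromise branches. Its nodes are their bifurcation points, and the first node is generation $0$. Nodes with different histories are counted separately.

### Two targets

With two targets, the symmetric compromise loses stability on the spinodal [2,3], where
$$z_*=\beta(1-a_*)\sigma(z_*),\qquad \beta(1+a_*)\sigma'(z_*)=1. \tag{2}$$
Thus $z_*$ is the unique positive root of
$$z(1+e^{-z})+2+2\cosh z=2\beta.$$
The critical angles without and with distortion are
$$\theta_*=\arccos(-a_*),\qquad \theta_c=\pi(\theta_*/\pi)^{1/\nu}.$$

At $T=0.2$ we have $z_*\approx2.7109$, $a_*\approx0.71089$ and $\theta_*\approx135.31^\circ$. The root $z_*$ increases with $\beta$. So does $a_*$, because $(1-a_*)/(1+a_*)=z_*(1-\sigma(z_*))$. For $\beta\ge10$ it follows that
$$a_*>0.71,\qquad \sin^2\theta_*\ge1-a_*\ge2.89/\beta. \tag{3}$$

### Three targets

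Define
$$\Omega=\{x\in\Delta:\ \theta_{12},\theta_{23},\theta_{31}<\theta_c\},\qquad \theta_0=\max(2\pi/3,\alpha_1,\alpha_2,\alpha_3).$$
The region $\Omega$ is nonempty exactly when $\theta_c>\theta_0$. Its boundary then consists of three arcs $\Gamma_{ij}$, on which $\theta_{ij}=\theta_c$ (Lemma 1). If all $\alpha_i<2\pi/3$, it shrinks to the Fermat point as $\theta_c\downarrow2\pi/3$.

The bifurcation curves of [3] are obtained by setting two activities equal. We first do the same and also neglect the third group. In this *pair model*, compromise $ij$ is available where $\theta_{ij}<\theta_c$, and it moves in the direction $p_i+p_j$. It conserves
$$\xi_{ij}=d_i-d_j,$$
so its branches are hyperbolas. We measure length on $\Gamma_{ij}$ by $d\ell=|d\xi_{ij}|$.

**Proposition 1.** *Consider the pair model for any triangle, with $\theta_0<\theta_c\le\pi$. An undecided tree started in $\Omega$ has exactly $2^n$ distinct bifurcation points in generation $n$. Its nodes are dense in $\partial\Omega$, and its branches are dense in $\Omega$. The map from a node to its parent extends to a two-to-one covering $g:\partial\Omega\to\partial\Omega$ that preserves the measure $\ell$.*

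The reason is the identity $\xi_{12}+\xi_{23}+\xi_{31}=0$. A short interval of bifurcation points sends two bundles of trajectories to the other arcs, and their widths add up to exactly the original width.

At $T=0$, a group is on precisely when its field is positive. The pair model is then exact, with $\theta_c=\pi$, by Eq. (A.2) below. Hence **at zero noise, every undecided tree started in $\Delta$ is dense in $\Delta$, for every triangle and every $\nu\in(0,1]$.**

The criterion $\theta_c>\theta_0$ agrees with Fig. 2D–G of [3], where $\theta_c\approx135^\circ$. The angles at the central target are about $54^\circ$, $66^\circ$, $98^\circ$ and $140^\circ$. Only the last configuration is reported to be self-similar.

## Comparison between the pair model and the full MF trajectories

At positive temperature, the third group shifts the bifurcation curves and breaks the conservation law. The errors remain small over arbitrarily many generations.

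Below, $C,c,T_0>0$ depend only on the triangle, and
$$e_T=Ce^{-c/\sqrt T}.$$

**Proposition 2.** *Consider the full model (1) for any triangle. Suppose that $0<T\le T_0$ and that $\nu\in(0,1]$ gives $\theta_c>\theta_0$. Then every undecided tree started in $\Omega$ stays in $\overline\Omega$ and passes within $e_T$ of every point of $\Omega$.*

## The threshold for the non-Euclidean encoding

The equation $\theta_c=2\pi/3$ defines
$$\boxed{\ \nu_c(T)=\frac{\ln(\pi/\theta_*(T))}{\ln(3/2)}\ } \tag{4}$$
Numerically, $\nu_c(0.2)\approx0.704$, and $\nu_c=1/2$ at $T\approx0.085$. As $T\to0$, Eq. (2) gives $1-a_*\sim(\ln\beta)/\beta$, so
$$\nu_c(T)\sim\frac{\sqrt{T\ln(1/T)}}{\pi\ln(3/2)}.$$

**Proposition 3.** *Consider the full model (1).*

*(a) Let $0<T\le0.2$ and $\nu<\nu_c(T)$. For any triangle, of perimeter $P$, an undecided tree started in $\Delta$ is a single path of length at most*
$$\frac{3P}{2\cos(\theta_c/2)-1}.$$
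*If $\theta_c\le\pi/2$, this path has at most one bifurcation point. If $T\le T_0$, every decision branch leaving it reaches a target without bifurcating.*

*(b) Suppose that all $\alpha_i<2\pi/3$, that $0<T\le T_0$, and that $\nu_c(T)+e_T\le\nu\le1$. Then every point of $\Omega$ carries a stable compromise. Every undecided tree started in $\Omega$ has at least $2^{\lfloor n/2\rfloor}$ nodes in generation $n$ and contains a trajectory of infinite length.*

The speed is bounded, so the trajectory in (b) remains undecided for all time. The estimates can also be checked at specific parameter values. We use the targets of Fig. 5A–D of [3].

**Proposition 4.** *For targets at $(4,12)$, $(4,-12)$ and $(20,0)$, the conclusions of Proposition 3(b) hold at $(T,\nu)=(0.2,0.73)$ and at $(T,\nu)=(0.08,0.5)$.*

## Discussion

For three targets, these results give a quantitative meaning to the suggestion in [3] that distortion prevents endless indecision. At $T=0.2$, the fitted value $\nu=1/2$ excludes exponential branching of compromises inside every triangle. The same guarantee holds up to $\nu=0.70$ and cannot be extended to $0.73$. The protection also depends on noise: the less noisy the spins, the stronger the distortion must be.

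The single path in Proposition 3(a) is allowed to have infinitely many nodes, as the self-similar cascades of [3] do. Our bounds restrict where these nodes accumulate. In Fig. 4D of [3], $\theta_c\approx101.7^\circ$. By Lemma 2, a switch inside $\Delta$ between the two compromises involving the central target requires the outer targets to subtend more than $156^\circ$. They subtend only $150^\circ$ at the central target. The cascade therefore cannot converge to that target, as the caption there expects.

The results have three limitations:

- We do not analyze the approach from outside the triangle. The propositions apply once a compromise is in $\Delta$ or $\Omega$, as stated.
- At $T>0$, we prove filling only to resolution $e_T$, and we do not prove that different nodes occupy different positions.
- The lower bound in the full model is established for $T\le T_0$ and for the two cases of Proposition 4.

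## Appendix

### Angles as coordinates

Label the targets counterclockwise. Write $L_{ij}$ for the side lengths and $S_{ij}=\sin\theta_{ij}$. The indices $i,j,l$ are always distinct. Differentiating the bearings along (1) gives
$$\dot\theta_{ij}=\frac{m_jS_{ij}-m_lS_{il}}{d_i}+\frac{m_iS_{ij}-m_lS_{jl}}{d_j}. \tag{A.1}$$
Since the angles sum to $2\pi$,
$$a_{13}+a_{23}\ge-\cos\theta_{13}-\cos\theta_{23}=2\cos\frac{\theta_{12}}2\cos\frac{\theta_{13}-\theta_{23}}2>0. \tag{A.2}$$
Also $\theta_{13}+\theta_{23}>\pi$, so $\theta_{13}\ge\theta_{23}$ implies $S_{13}\le S_{23}$.

**Lemma 1.** *The region $\Omega$ is nonempty exactly when $\theta_c>\theta_0$. In that case $\partial\Omega$ is a closed curve formed by three arcs, with $\Gamma_{ij}$ and $\Gamma_{il}$ meeting at a corner $q_i$. A point of $\overline\Omega\cap\Delta$ with $\theta_{12}\ge\theta_c-\eta$ is within $C\eta$ of $\Gamma_{12}$. If also $\theta_{13}\ge\theta_c-\eta$, it is within $C\eta$ of $q_1$.*

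*Proof.* The angles map $\Delta$ into the convex hexagon
$$H=\Big\{\alpha_i<\theta_{jl}<\pi,\ \ \textstyle\sum\theta_{jl}=2\pi\Big\}.$$
The level circles of $\theta_{12}$ and $\theta_{13}$ through $x$ are distinct and also meet at target 1. They are therefore transversal, and the map is a local diffeomorphism. It is proper, because $\theta_{jl}\to\pi$ on side $jl$ and $\theta_{jl}\to\alpha_i$ at target $i$. Hence it is a diffeomorphism onto $H$.

The pedal triangle of $x$ has sides $d_i\sin\alpha_i$ and opposite angles $\theta_{jl}-\alpha_i$, a classical fact [7]. Thus
$$d_i=\Lambda\,\frac{\sin(\theta_{jl}-\alpha_i)}{\sin\alpha_i}. \tag{A.3}$$
On $\overline H$ at most one numerator vanishes, so the law of cosines for $L_{12}$ determines $\Lambda$ smoothly. The position is an affine function of the $d_i^2$. The inverse map is therefore Lipschitz on $\overline H$.

In these coordinates $\Omega$ is cut out by $\alpha_i<\theta_{jl}<\theta_c$, which is solvable exactly when $\theta_c>\theta_0$. Its closure is a polygon $Q$. The three edges $\theta_{ij}=\theta_c$ of $Q$ are separated by the faces
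$$\theta_{jl}=\max(\alpha_i,\,2\pi-2\theta_c).$$
Each such face is either a vertex or an edge that collapses to target $i$. Its image is $q_i$.

For the first distance bound, raise $\theta_{12}$ to $\theta_c$ and lower the other angles within $Q$. For the second, lower $\theta_{23}$ to its minimum and raise the others. No angle changes by more than $2\eta$. $\square$

### The circle map

*Proof of Proposition 1.* Put $m=(1,1,0)$ in (A.1). Along a $12$-branch, $\theta_{12}$ strictly increases and $\max(\theta_{13},\theta_{23})$ strictly decreases. The branch follows a hyperbola toward side $12$, and so avoids targets 1 and 2. It avoids target 3 because $\theta_{12}$ stays above its initial value, which exceeds $\alpha_3$. A branch from $\Omega$, or from a non-corner point of $\Gamma_{23}\cup\Gamma_{31}$, therefore ends at a non-corner point of $\Gamma_{12}$. Both other compromises are available there.

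Traverse $\Gamma_{12}$ at unit speed with $\Omega$ on the left, and put $\delta=\pi-\theta_c<\pi/3$. Relative to the tangent, the three bearings are
$$\pi+\phi_1,\qquad-\phi_2,\qquad\theta_{23}-\phi_2.$$
Here $\phi_1+\phi_2=\delta$ and $\sin\phi_i=d_i\sin\delta/L_{12}$, by the tangent–chord theorem. Consequently
$$\xi_{12}'=\cos\phi_1+\cos\phi_2\in[1,2],\qquad -\xi_{23}'=2\sin\frac{\theta_{23}}2\,\sin\frac{\theta_{23}-2\phi_2}2.$$

On $\Gamma_{12}$ we have $\theta_{23}\ge\max(2\delta,\alpha_1)$. Therefore
$$\theta_{23}-2\phi_2\ge\max(2\phi_1,\alpha_1-2\delta)\ge cd_1,$$
where the last step treats $\delta\ge\alpha_1/4$ and $\delta<\alpha_1/4$ separately. Together with the symmetric estimate, this gives
$$-\xi_{23}'\ge cd_1,\qquad-\xi_{31}'\ge cd_2,\qquad|\xi_{23}'|+|\xi_{31}'|=\xi_{12}'. \tag{A.4}$$

By cyclic symmetry, $\xi_{ij}$ increases along $\Gamma_{ij}$ and decreases along the other two arcs. For $y\in\Gamma_{ij}$, let $g(y)$ be the unique point of the other two arcs with the same $\xi_{ij}$. The map $g$ fixes the corners and sends each arc homeomorphically onto the union of the other two, reversing orientation. It is a two-to-one covering.

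The children of a node are exactly its preimages under $g$. This proves the count $2^n$. By (A.4), the slopes of the two inverse branches, measured in $\ell$, sum to one. Thus $g$ preserves $\ell$.

On $\Gamma_{12}$, each slope is at most $1-c\min(d_1,d_2)$, and
$$2\min(d_1,d_2)\ge L_{12}-|\xi_{12}|. \tag{A.5}$$
Split an arc of $\partial\Omega$ at the corners and integrate these bounds. We obtain:
$$\text{each lift under $g$ of an arc of $\ell$-length at most $r$ has $\ell$-length at most }r-cr^2. \tag{A.6}$$
Here $r\le\ell(\partial\Omega)$, and $c$ is taken small enough that $r-cr^2$ is increasing in this range.

We now use the standard contraction argument for iterated function systems [8]. If every point of $\partial\Omega$ is within $r_n$ of generation $n$, we may take $r_{n+1}=r_n-cr_n^2$. Hence the nodes are dense in $\partial\Omega$.

Finally, take $x\in\Omega$. Its $12$-hyperbola leads forward to some $y'\in\Gamma_{12}$. Backward, $\theta_{12}$ decreases, so the hyperbola leaves $\Omega$ through the other arcs, at $g(y')$. If $y'$ is a node of positive generation, then $x$ lies on the tree. Such $x$ are dense, because $\nabla\xi_{12}=p_2-p_1\ne0$. $\square$

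### Compromise states of the full model

For a compromise $12$, write $a=a_{12}$ and $b_i=a_{i3}$. Put $z_{1,2}=\bar z\pm s$ and $\bar m=(m_1+m_2)/2$.

In the "on" range, $\sigma$ is concave and
$$\sigma\ge0.887,\qquad\sigma'\le1/\beta,\qquad0.4\,\sigma'\le\sigma'''=\sigma'(1-6\sigma')\le\sigma'.$$
The function $z/\sigma(z)$ is increasing for $z>0$, with derivative at most one for $z\ge1$. The third equation in (1) gives
$$m_3\le e^{z_3}\le e^{\beta m_3+2.26-\beta(b_1+b_2)}\le e^{3.4-\beta(b_1+b_2)}. \tag{A.7}$$

**Lemma 2.** *A semistable compromise $12$ in $\Delta$ has $\theta_{12}\le\theta_c$. If the labels are chosen so that $s\ge0$, then*
$$0.8\,(s-\tanh s)\le\beta m_3(b_2-b_1). \tag{A.8}$$
*In particular, with either labeling, $\theta_{13}\ge\theta_{23}$ implies $m_1\le m_2$.*

*Proof.* Testing $M$ on $(W_1,-W_2,0)$ gives
$$W_1+W_2\ge W_1^2+W_2^2+2aW_1W_2\ge\tfrac12(1+a)(W_1+W_2)^2.$$
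With $f(t)=\sigma'(\bar z+t)+\sigma'(\bar z-t)$, this reads
$$\beta(1+a)f(s)\le2. \tag{A.9}$$
Convexity of $\sigma'$ yields $\beta(1+a)\sigma'(\bar z)\le1$. Averaging the first two equations in (1), and using (A.2) and concavity, yields $\bar z\le\beta(1-a)\sigma(\bar z)$.

If $a>a_*$, comparison with (2) makes the first inequality imply $\bar z>z_*$ and the second imply $\bar z<z_*$. So $a\le a_*$.

Subtracting the first two equations and using (A.9) gives
$$\beta m_3(b_2-b_1)=2s-\beta(1+a)\int_0^sf\ \ge\ \frac1{f(s)}\int_0^s(s^2-t^2)f''(t)\,dt,$$
after two integrations by parts. Since $f''\le f$ and $f'(0)=0$, the ratio $f(t)/\cosh t$ is nonincreasing. Thus $f''(t)\ge0.4f(s)\cosh t/\cosh s$ on $[0,s]$. Integration gives (A.8). $\square$

**Lemma 3.** *If $\theta_c<2\pi/3$, there is at most one semistable compromise $12$ at each point of $\Delta$.*

*Proof.* Here $\nu<0.71$, so
$$a(60^\circ)>-0.135,\quad a(80^\circ)>0.19,\quad a(120^\circ)>0.70,\quad a(160^\circ)>0.939.$$
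If a semistable compromise exists, Lemma 2 gives $\theta_{13}+\theta_{23}>240^\circ$. The smaller of these angles exceeds $60^\circ$ and the larger exceeds $120^\circ$. If the smaller is below $80^\circ$, the larger exceeds $160^\circ$. In either case $b_1+b_2>0.8$.

Now (A.7) gives $\beta m_3<0.11$. Substituting this back gives
$$W_3\le\beta m_3\le\beta e^{2.4-0.8\beta}<0.04.$$

If $a<0$, then $z_1,z_2\ge0.88\beta$, so all $W_i<0.04$. Two such states satisfy $|m-m'|\le0.04\,\|J\|\,|m-m'|$. They coincide, since $\|J\|\le3$.

If $a\ge0$, put $K=2/(1-a)$. By (3), $K\le0.7\beta$, so $KW_3<0.3$. Let $\tilde J$ be $J$ with $K$ added to its last diagonal entry. Its upper $2\times2$ block is at least $(1-a)I$, so the Schur complement is at least one. Thus $\tilde J$ is positive definite.

Put $h=\tilde Jm$. Then $h_i=z_i/\beta$ for $i=1,2$, and $h_3=z_3/\beta+K\sigma(z_3)$. The equations take the form $m_i=F_i(h_i)$, with
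$$F_1'=W_1,\qquad F_2'=W_2,\qquad F_3'=\frac{W_3}{1+KW_3}.$$
Semistability says that $\operatorname{diag}(F_i')\preceq\tilde J^{-1}$.

Each $F_i'$ is strictly convex between any two states. For $i=1,2$, this follows from $\sigma'''>0$. For $i=3$, we have
$$F_3''=\frac{\beta W_3(1-2m_3)}{(1+KW_3)^3},$$
whose logarithmic derivative with respect to $z_3$ is
$$(1-2m_3)\frac{1-2KW_3}{1+KW_3}-\frac{2m_3(1-m_3)}{1-2m_3}>0.$$

If two states had $v=h-h'\ne0$, the trapezoid inequality would give
$$v^{\mathsf T}\tilde J^{-1}v=\sum_iv_i\big(F_i(h_i)-F_i(h_i')\big)<\sum_iv_i^2\,\frac{F_i'(h_i)+F_i'(h_i')}2\le v^{\mathsf T}\tilde J^{-1}v,$$
a contradiction. $\square$

### Trajectories below the threshold

*Proof of Proposition 3(a).* At a bifurcation point ending a $12$-branch there is a marginal compromise $12$. By Lemma 3, there is no stable one. By Lemma 2, compromises $13$ and $23$ cannot both be stable, since the angles would sum to at most $3\theta_c<2\pi$. Applying Lemma 3 again, at most one compromise branch leaves.

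If $\theta_c\le\pi/2$, both other angles exceed $\pi-\theta_{12}\ge\theta_c$. No compromise branch leaves in that case.

For the length bound, put $\Phi=d_1+d_2+d_3\le P$ and $\chi=2\cos(\theta_{12}/2)>1$. Lemma 2 gives
$$m_1\cos\theta_{13}+m_2\cos\theta_{23}\ge\bar m(\cos\theta_{13}+\cos\theta_{23}).$$
The sum of cosines is at least $-\chi$, by (A.2). Hence
$$-\dot\Phi=\dot x\cdot\sum_ip_i\ge(\chi-1)(\chi\bar m-m_3)\ge0.77\,\big(2\cos(\theta_c/2)-1\big).$$
Since $|\dot x|\le2.12$, the bound follows.

Finally, consider a semistable decision for target 1. As in (A.7), all three $W_i$ are at most $\beta e^{3.4-\beta a(\alpha_{\min})}$. As $T\to0$, the condition $\nu<\nu_c$ forces $a(\alpha_{\min})\to1$. For small $T$, all $W_i<1/3$, so the state cannot be marginal. Also $\dot d_1\le-m_1+m_2+m_3<-0.6$, so the branch ends in finite time, necessarily at a target. $\square$

### Trajectories above the threshold

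Assume $\theta_c>\theta_0$. Suppose that, throughout $Q$ and for all labelings,
$$\beta e^{3.4-\beta(a_{il}+a_{jl})}\le\mu\le10^{-3},\qquad|a_{il}-a_{jl}|\le\omega\le2. \tag{A.10}$$
Define $\varepsilon$, $\theta_-$ and $\eta$ by
$$\varepsilon=(4\mu\omega)^{1/3},\qquad a(\theta_-)=a_*-\frac{1.5\varepsilon+4\mu}{\beta},\qquad\eta=\theta_c-\theta_-.$$
These assumptions apply to Lemmas 4–6.

**Lemma 4.** *In $\overline\Omega\cap\Delta$, a semistable compromise $12$ has $\beta m_3\le\mu$ and $|s|\le\varepsilon$. If it is marginal, then $\theta_{12}\ge\theta_-$. A stable compromise $12$ exists at every point of $\overline\Omega\cap\Delta$ with $\theta_{12}<\theta_-$.*

*Proof.* The first bound is (A.7). Take $s\ge0$. By (A.8), $s-\tanh s\le1.25\mu\omega\le0.0025$, so $s\le0.2$. In this range $s-\tanh s\ge0.32s^3$, which gives $s\le\varepsilon$.

Put $w=W_3/(1-W_3)\le1.01\mu$. Eliminating the third coordinate of $M$ leaves a Schur complement that is at least
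$$(W_2^{-1}-1-|a|-2w)I.$$
A marginal state therefore has $W_2(1+|a|+2w)\ge1$. This is impossible for $a<0$, where $z_2\ge0.88\beta$. Thus $0\le a\le a_*$.

Since $W_2\le\beta\sigma'(\bar z)e^s$, Eq. (2) gives $\sigma'(\bar z)\ge\sigma'(z_*)e^{-s-2w}$. In the "on" range $(\ln\sigma')'\le-0.774$, so
$$\bar z\le z_*+1.3(s+2w).$$
Also $\bar m\ge\sigma(\bar z)-s^2/(2\beta)$, because $|\sigma''|\le1/\beta$. The average of the first two equations in (1) now gives
$$\beta(1-a)\le\frac{\bar z+\mu+s^2/2}{\sigma(\bar z)}\le\beta(1-a_*)+1.5\varepsilon+4\mu.$$
This is $\theta_{12}\ge\theta_-$.

For existence, replace the third equation by $m_3=\sigma(z_3+\ln\tau)$, which extends smoothly to $\tau=0$. At $\tau=0$, the symmetric solution has $\bar z>z_*$ and $(1+|a|)W_1<1$. It therefore continues to a stable compromise for small $\tau>0$.

The estimates above use the third equation only to bound $m_3$ from above, so they hold for all $0<\tau\le1$. Since $\theta_{12}<\theta_-$, the state never becomes marginal. Compactness and the implicit function theorem continue it to $\tau=1$. $\square$

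**Lemma 5.** *A $12$-branch started in $\overline\Omega\cap\Delta$ stays there and ends at a bifurcation point with $\theta_-\le\theta_{12}\le\theta_c$. Along it, $\xi_{12}$ changes by at most $C(\varepsilon+\mu)$.*

*Proof.* On $Q$ we have $S_{12}\ge\sin\theta_c\ge\sin\theta_*$, so $m_3<0.001S_{12}$ by (3). Equation (A.1) and Lemma 2 give
$$0.88\,S_{12}\Big(\frac1{d_1}+\frac1{d_2}\Big)\le\dot\theta_{12}\le S_{12}\Big(\frac1{d_1}+\frac1{d_2}\Big), \tag{A.11}$$
$$\dot\theta_{13}\le-0.88\,\frac{S_{12}}{d_1}\quad\text{whenever }\theta_{13}\ge\theta_{23}. \tag{A.12}$$
The symmetric statement holds for $\theta_{23}$. Hence the larger of these two angles decreases. Since $\theta_{12}\le\theta_c$ by Lemma 2, the branch stays in $\overline\Omega$.

By (A.11) and (3), its duration is at most $C\sqrt\beta$, and $\int(d_1^{-1}+d_2^{-1})\,dt$ is finite. With bounded speed, it cannot reach target 1 or 2. It cannot reach target 3, because $\theta_{12}$ increases from above $\alpha_3$. So it ends at a bifurcation point, where Lemma 4 applies.

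Finally,
$$|\dot\xi_{12}|\le2|m_1-m_2|+2m_3\le(4\varepsilon+2\mu)/\beta,$$
which gives the drift bound. $\square$

**Lemma 6.** *Suppose that all $\alpha_i<2\pi/3<\theta_-$. Let $\kappa>0$ be a lower bound for $0.88\min(d_i,d_j)/(d_i+d_j)$ on all $ij$-branches that start in $\overline\Omega$ with $\theta_{il},\theta_{jl}\ge\theta_-$. If*
$$\eta<\kappa(3\theta_--2\pi), \tag{A.13}$$
*then the conclusions of Proposition 3(b) hold.*

*Proof.* At every point some angle is at most $2\pi/3$, so Lemma 4 supplies a stable compromise. In particular, every node has a child.

Call a node *open* if the two angles other than that of its incoming pair are below $\theta_-$. An open node has at least two children.

At any other node, two angles are at least $\theta_-$, say $\theta_{13}$ and $\theta_{23}$. Then $\theta_{12}\le2\pi-2\theta_-<\theta_-$, so a $12$-branch leaves. By (A.11) and (A.12), the quantity
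$$\max(\theta_{13},\theta_{23})+\kappa\theta_{12}$$
is nonincreasing along it. At its end,
$$\max(\theta_{13},\theta_{23})\le\theta_c-\kappa(3\theta_--2\pi)<\theta_-.$$
That child is open. Every node therefore has at least two grandchildren, which proves the count.

For a trajectory of infinite length, choose at each node a pair whose angle is at most $2\pi/3$. When possible, choose the pair that omits the nearest target. Each branch raises its own angle to at least $\theta_-$.

If the total length were finite, the trajectory would converge. The angle of any pair used infinitely often would be discontinuous at the limit. The limit must therefore be a target, say target 1. But then $\theta_{23}\to\alpha_1<2\pi/3$, so the rule eventually always selects $23$. Its angle is continuous at target 1, a contradiction. $\square$

### Low temperatures

By (A.2) and (3), throughout $Q$ we have
$$a_{il}+a_{jl}\ge\sin\theta_*\,\sin(\alpha_{\min}/2)\ge c/\sqrt\beta.$$
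For small $T$, (A.10) thus holds with $\omega=2$ and $\mu\le\varepsilon\le Ce^{-c\sqrt\beta}$.

Moreover, $\theta_c>2\pi/3$ implies $\nu>\nu_c\ge c/\sqrt\beta$. On $[\theta_-,\theta_c]$ we obtain $a'(\theta)\ge\nu\sin\theta_*\ge c/\beta$. Hence $\eta\le C\varepsilon$, uniformly in $\nu$.

*Proof of Proposition 2.* Confinement follows from Lemma 5. By Lemma 1, each node $x$ ending an $ij$-branch is within $C\varepsilon$ of a point $\hat x\in\Gamma_{ij}$. Let $B$ be the set of these points.

We claim that each point of $g^{-1}(B)$ is within $\ell$-distance $C\varepsilon$ of $B$. By symmetry, consider a node $x$ ending a $12$-branch, and the preimage of $\hat x$ on $\Gamma_{31}$.

- If $\theta_{13}(x)<\theta_-$, a $13$-branch leaves $x$. It conserves $\xi_{31}$ to within $C\varepsilon$, so its endpoint supplies the required point of $B$.
- Otherwise, $\hat x$ is within $C\varepsilon$ of $q_1$. By (A.6), so is its preimage on $\Gamma_{31}$. The point $\hat x$ itself then suffices.

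Let $r$ be the supremum of the $\ell$-distance to $B$ over $\partial\Omega$. The claim and (A.6) give
$$r\le r-cr^2+C\varepsilon.$$
Thus $r<\rho$, where $\rho=C\sqrt\varepsilon$.

Now take $x\in\Omega$. It lies on a $12$-hyperbola from $y\in\Gamma_{23}\cup\Gamma_{31}$ to $y'\in\Gamma_{12}$. Choose a node $x_0$ with $\hat x_0$ within $\ell$-distance $\rho$ of $y$.

If $\theta_{12}(x_0)<\theta_-$, a $12$-branch leaves $x_0$. It starts within $C\rho$ of $y$, keeps $\xi_{12}$ within $C\rho$ of $\xi_{12}(x)$, and ends within $C\rho$ of $y'$.

Otherwise, $\hat x_0$ lies on $\Gamma_{12}$ or within $C\varepsilon$ of one of its ends. Then $y$, $y'$ and $x_0$ are all within $C\rho$ of one corner. The constant curve $x_0$ has the same three properties.

The sum $d_1+d_2$ is monotone along the hyperbola. By the intermediate value theorem, some point of the tree therefore has both $d_1$ and $d_2$ within $C\rho$ of their values at $x$. On one side of line $12$, position is a $1/2$-Hölder function of $(d_1,d_2)$. That point is within $C\varepsilon^{1/4}$ of $x$, which is a bound of the form $e_T$. $\square$

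*Proof of Proposition 3(b).* We have $\theta_c=\pi(2/3)^{\nu_c/\nu}$. Hence $\nu\ge\nu_c+e_T$ implies $\theta_c\ge2\pi/3+0.8e_T$. Choose the constants in $e_T$ so that it exceeds a sufficiently large multiple of $\eta$. By Lemma 6, it remains to show that we can take $\kappa\ge c$.

A point with $\theta_{13},\theta_{23}>2\pi/3$ has $d_1,d_2\ge c$, because $\theta_{23}\to\alpha_1$ at target 1 and $\theta_{13}\to\alpha_2$ at target 2. At such a point,
$$L_{12}^2-\xi_{12}^2=2d_1d_2(1-\cos\theta_{12})\ge c.$$
For small $T$, Lemma 5 preserves this bound along the branch, with a smaller constant. Equation (A.5) then gives $\kappa\ge c$. $\square$

### Two explicit cases

*Proof of Proposition 4.* Every angle in $Q$ lies in $[2\pi-2\theta_c,\theta_c]$. Evaluating (2) and (A.10) gives the following values and bounds.

| | $T=0.2,\ \nu=0.73$ | $T=0.08,\ \nu=0.5$ |
|---|---|---|
| $z_*$ (rounded) | $2.7109$ | $3.7866$ |
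| $a_*$ (rounded) | $0.71089$ | $0.84510$ |
| $\theta_c$ lies in | $(121.74^\circ,121.76^\circ)$ | $(121.15^\circ,121.19^\circ)$ |
| $a_{ij}$ on $Q$ lies in | $[0.655,0.711]$ | $[0.820,0.846]$ |
| $\mu$ | $6.2\times10^{-4}$ | $2\times10^{-15}$ |
| $\omega$ | $0.056$ | $0.026$ |
| $\varepsilon$ is below | $0.052$ | $10^{-5}$ |
| $\theta_-$ exceeds | $120.93^\circ$ | $121.14^\circ$ |

The triangle is acute, and its angles have sines $0.8$, $0.8$ and $0.96$. In both cases all $\theta_{ij}$ lie between $116.48^\circ$ and $121.76^\circ$. Equation (A.3) gives $0.70<d_i/\Lambda<1.165$ throughout $\overline\Omega$.

All distance ratios therefore exceed $0.6$, and we may take
$$\kappa=0.88\times\frac{0.6}{1.6}=0.33.$$
In both cases
$$\eta<0.83^\circ<0.33\times2.79^\circ<\kappa(3\theta_--2\pi),$$
so Lemma 6 applies. $\square$
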